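\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\diag}{diag}

\title{Statistical Limits of Confounded Linear MDPs with Continuous Instruments:\\ A Hierarchy of Minimax Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental variable can identify the value of a policy from confounded offline data. Lu, Yang, Zhang and Zhang (2022) analyzed a two-stage estimator for confounded linear Markov decision processes (MDPs) with a discrete instrument, and left continuous instruments open. We determine the minimax sample complexity under their assumptions in two models of a continuous instrument, up to constants and a factor of the feature dimension. When the first stage is affine in $D$ continuous variables within each of $K$ groups, weak instruments need a concentration parameter of order $K^{(2D+3)/(2D+4)}$. This exceeds the familiar threshold $K^{1/2}$, and the exponent tends to one as $D$ grows. When the first stage is $\beta$-H\"older on $[0,1]^D$, the smallest usable coverage from $n$ samples has order $n^{-4\beta/(4\beta+D)}$ for $\beta\ge D/4$, but $n^{-3\beta/(2\beta+D)}$ for $\beta<D/4$. Both new exponents disappear if the distribution of the instrument is known, although that distribution does not enter the policy value.
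\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) is the task of estimating the value of a target policy from data collected under another policy. For MDPs with linear features, its sample complexity is governed by how well the data cover the feature space \citep{duan2020,amortila2026}. These guarantees fail when an unrecorded variable affects both the logged action and the reward. An instrumental variable (IV), which moves the action but has no direct effect on the reward, can restore identification \citep{liao2021,xu2023}.

\citet{lu2022} studied this approach for confounded linear MDPs. Their only coverage condition is that the conditional feature $\mu(z)=\E[\phi(s,a)\mid z]\in\R^d$, also called the first stage, satisfies $\E[\mu(z)\mu(z)^\top]\succeq\sigma I$. The instrument $z$ takes finitely many values, and its distribution is otherwise arbitrary. Let $H=1/(1-\gamma)$ be the effective horizon. They state that $\widetilde{\mathcal O}(dH^2/(\sigma^2\eta^2))$ samples give error $\eta H$, apart from higher-order terms that involve the number of instrument values. Their first open problem is to design an estimator for a continuous instrument.

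Their motivating examples, provider preference and travel time, suggest two models. In the first, the instrument consists of a hospital and $D$ travel times, and each hospital has its own affine first stage. In the second, the first stage is a smooth function of the travel times. The theory of many weak instruments suggests a common answer: if the first stage has $m$ effective parameters, the concentration parameter $n\sigma$ should need to exceed $\sqrt m$ \citep{chao2012,mikusheva2022}. That theory assumes a balanced design, which coverage does not imply. This raises three questions. \textbf{(a)} Which estimator should be used when coverage is all that is known about the design? \textbf{(b)} Does the square-root threshold survive for affine first stages? \textbf{(c)} How does smoothness change the answer?

\subsection{Contribution}

Our results are as follows.

\medskip\noindent
\textbf{(a) A two-stage estimator for continuous instruments.} We estimate the reward by jackknife IV and the transitions by least squares. For smooth first stages, the jackknife weights come from a multiscale ridge regression. In both models the estimator is minimax optimal up to a factor $\mathcal O(d)$ in sample size, with no logarithmic loss. The leading term as $\eta\to0$ is $dH^2/(\sigma\eta^2)$.

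\medskip\noindent
\textbf{(b) A hierarchy of lower bounds.} Our main result concerns $K$ groups and $D$ continuous variables. The sample complexity is
\[
\frac{H^2}{\sigma\eta^2}+\frac{DK}{\sigma}\min\Big\{1,\ (K\eta^2)^{-\frac1{2D+4}},\ (K\sigma\eta^2)^{-\frac1{2D+3}}\Big\},
\]
with constants that do not depend on $D$. At fixed accuracy, weak instruments therefore need $n\sigma\asymp K^{5/6}$ for one continuous variable, $K^{7/8}$ for two, and so on. Once $D\ge\log K$, every estimator needs $n\sigma$ to be of the order of the full number of first-stage parameters.

\medskip\noindent
\textbf{(c) A new regime for smooth first stages.} For a $\beta$-H\"older first stage, put $K_\sigma=\sigma^{-D/(2\beta)}$. The sample complexity is
\[
\frac{H^2}{\sigma\eta^2}+\frac{\sqrt{K_\sigma}}{\sigma\eta}+\Big(\frac{K_\sigma}{\sigma\eta}\Big)^{2/3}
\]
for every $\beta>0$. Smooth functions are locally close to polynomials, yet the hierarchy in \textbf{(b)} does not occur: the exponent $2/3$ is the same for every polynomial degree. In both models, revealing the distribution of the instrument restores the square-root threshold.

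\subsection{Related Work}

\paragraph{Off-policy evaluation and causal reinforcement learning.}
The model and the open problem are from \citet{lu2022}; our proofs do not use their theorems. Other IV methods for confounded MDPs include \citet{liao2021} and \citet{xu2023}. Our transition estimate is the usual least-squares one, and the first term of our rates is of the kind known without confounding \citep{duan2020}. The contribution lies in the remaining terms.

\paragraph{Many weak instruments.}
Jackknife IV is due to \citet{angrist1999}, and \citet{hansen2014} introduced a ridge version. For a fixed distribution, nonparametric first stages give efficient estimators \citep{newey1990}. The closest results to ours are those of \citet{chao2012} and \citet{mikusheva2022}. They show that, with $m$ instruments, consistency is possible exactly when the concentration parameter grows faster than $\sqrt m$. Sufficiency assumes that all leverages are bounded away from one. \citet{mikusheva2022} also identify the leverage-discounted signal that appears in \eqref{eq:M} below. We find how small this signal can be under an arbitrary random design, and show that no estimator avoids the resulting loss. \citet{han2026} obtain minimax rates for a different weak-instrument problem, in which the structural function is nonparametric and the densities are bounded.

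\paragraph{Distribution testing and nonparametric testing.}
Hiding informative light cells among uninformative heavy ones is an idea from closeness testing of discrete distributions, where it produces the exponents $2/3$ and $3/4$ \citep{batu2013,chan2014,diakonikolas2016}. We borrow this idea and its Poissonized analysis. Our additional ingredient is a cell in which $D+1$ observations reveal almost nothing, built from nearly invariant priors as in the Hunt--Stein argument. The exponent $4\beta/(4\beta+D)$ is the classical one for the squared separation in regression testing with a regular design \citep{guerre2002,ingster2009}. That an unknown design can make a problem harder is known in other settings \citep{robins1997,verzelen2018}.

\section{Preliminaries}

We fix notation in Section~\ref{sec:notation} and recall the setting of \citet{lu2022} in Sections~\ref{sec:cmdp} and~\ref{sec:data}. Section~\ref{sec:iv} introduces the two models of a continuous instrument.

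\subsection{Notation}\label{sec:notation}

We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The Frobenius norm is $\|\cdot\|_F$, the pseudoinverse of $G$ is $G^+$, and $\TV$ is total variation distance. Positive constants $c,C$ may change between lines. They are absolute in the affine model and depend only on $(\beta,D,L)$ in the smooth model.

\subsection{Confounded Markov Decision Processes}\label{sec:cmdp}

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P$, a reward function $R$, and a discount factor $\gamma\in[0,1)$. We set $H=1/(1-\gamma)$.

\begin{asmp}[Linear structure]\label{as:lin}
For a known $\phi:\mathcal S\times\mathcal A\to\R^d$ and unknown $\nu:\mathcal S\to\R^d$ and $w\in\R^d$,
\[
P(s'\mid s,a)=\phi(s,a)^\top\nu(s'),\qquad R(s,a)=\phi(s,a)^\top w.
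\]
Moreover $\|\phi(s,a)\|\le1$, $\|w\|\le1$, and $\|\sum_{s'}\nu(s')\phi(s',a)^\top\|\le1$ for all $s$ and $a$.
\end{asmp}

Our hard instances satisfy the last normalization. Our upper bounds do not use it.

\subsection{Data Generation and Policy Evaluation}\label{sec:data}

We observe $n$ independent tuples $(z_i,s_i,a_i,r_i,s_i')$. First $z_i$ is drawn from an unknown distribution $p$ on a space $\mathcal Z$, and then $(s_i,a_i)\sim\rho(\cdot\mid z_i)$. Given these, a confounder $\epsilon_i\sim P_{\mathcal E}(\cdot\mid s_i,a_i)$ in $[-1,1]$ and a next state $s_i'\sim P(\cdot\mid s_i,a_i)$ are drawn independently. The recorded reward is $r_i=R(s_i,a_i)+\epsilon_i$. In particular, $\epsilon_i$ is independent of $z_i$ given $(s_i,a_i)$.

For a known target policy $\pi^e$ and initial state $s_0$, the goal is to estimate
\[
V(s_0)=\E_{\pi^e}\Big[\sum_{t\ge1}\gamma^{t-1}R(s^{(t)},a^{(t)})\,\Big|\,s^{(1)}=s_0\Big].
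\]
We abbreviate $\phi_i=\phi(s_i,a_i)$ and $\phi_{\pi^e}(s)=\sum_a\pi^e(a\mid s)\phi(s,a)$.

\subsection{Continuous Instrumental Variables}\label{sec:iv}

Let $\mu(z)=\E[\phi_i\mid z_i=z]$ and $\mu_i=\mu(z_i)$.

\begin{asmp}[Validity and coverage]\label{as:iv}
We have $\E[\epsilon_i\mid z_i]=0$ and $\Sigma:=\E[\mu_i\mu_i^\top]\succeq\sigma I$ for a given $\sigma\in(0,1]$.
\end{asmp}

Assumptions~\ref{as:lin} and~\ref{as:iv} hold throughout. We add one of the following two.

\begin{asmp}[Affine model]\label{as:aff}
The instrument is $z=(g,y)\in[K]\times[0,1]^D$, where $K\ge2$ and $D\ge1$. The first stage agrees $p$-almost everywhere with a function that is affine in $y$ for each $g$. We write $k=D+1$.
\end{asmp}

For $\beta>0$ and $L\ge1$, let $\ell=\lceil\beta\rceil-1$. The H\"older ball $\mathcal H(\beta,L)$ consists of the $C^\ell$ functions on $[0,1]^D$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$.

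\begin{asmp}[Smooth model]\label{as:sm}
The instrument lies in $[0,1]^D$, and $\mu$ has a version with $v^\top\mu\in\mathcal H(\beta,L)$ for every unit vector $v$. We write $K_\sigma=\sigma^{-D/(2\beta)}$.
\end{asmp}

Neither model restricts $p$ beyond coverage. An estimator may use $\phi$, $\pi^e$, $\gamma$ and the parameters of the model. It \emph{succeeds} if
\[
\Prob\big(|\wh V(s_0)-V(s_0)|\le\eta H\big)\ge 3/4
\]
on every instance of the model with feature dimension at most $d$. The \emph{sample complexity} $n^*$ is the least $n\ge1$ at which some estimator succeeds. We write $n^*_{\rm known}$ when the estimator is also given $p$.

\section{Warm-up: Confounded Bandits}\label{sec:bandit}

When $\gamma=0$, the value is $\phi_{\pi^e}(s_0)^\top w$, so it suffices to estimate $w$. This case contains all the difficulty caused by the instrument.

\subsection{A Two-stage Jackknife Estimator}

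The estimator uses symmetric weights $W_{ij}$ computed from the instruments.

\medskip\noindent
\textbf{Stage one.} Predict each feature from the other observations: $\wh\mu_j=\sum_{i\ne j}W_{ij}\phi_i$.

\medskip\noindent
\textbf{Stage two.} Use the predictions as instruments:
\begin{equation}\label{eq:what}
\wh w=\Big(\sum_j\wh\mu_j\phi_j^\top\Big)^{-1}\sum_j\wh\mu_jr_j .
\end{equation}
Here and below, an estimator returns zero if a required inverse does not exist. The weights depend on a map $\psi:\mathcal Z\to\R^m$, and we consider three cases.

\begin{enumerate}
\item[(i)] \emph{Affine model.} Let $\psi(g,y)=e_g\otimes(1,y)$, so that $m=kK$. Take $W=\Pi$, the orthogonal projection onto the column space of the $n\times m$ matrix with rows $\psi(z_i)^\top$.
\item[(ii)] \emph{Smooth model.} Let $\psi$ be the multiscale polynomial map of Lemma~\ref{lem:feat}, for which $m\asymp K_\sigma$. Let $\wh G$ be the average of $\psi\psi^\top$ over $n$ further instruments, so that $2n$ samples are used in total. Take $W_{ij}=\psi(z_i)^\top(\wh G+\tau I)^{-1}\psi(z_j)$, where
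\begin{equation}\label{eq:tau}
\tau=\min\{\iota/n,\ (n\kappa)^{-1/2}\},\qquad \iota=\log(100m),\qquad \kappa=\min\{K_\sigma,n\}.
\end{equation}
\item[(iii)] \emph{Either model, with $p$ known.} With the same $\psi$, take $W_{ij}=\psi(z_i)^\top G^+\psi(z_j)$, where $G=\E[\psi\psi^\top]$.
\end{enumerate}

\subsection{Theoretical Properties of the Jackknife Estimator}

In case (i), the matrix inverted in \eqref{eq:what} has the following conditional mean given the instruments:
\begin{equation}\label{eq:M}
M=\sum_{i=1}^n(1-\Pi_{ii})\mu_i\mu_i^\top .
\end{equation}
An observation with leverage $\Pi_{ii}=1$ contributes nothing. The next result bounds the signal that remains under any design.

\begin{prop}[Surviving Signal]\label{prop:signal}
In the affine model, let $n>k$ and
\[
\lambda_n=\frac{n\sigma}{2}\min\Big\{1,\frac{n\sigma}{220kK}\Big\}^{k}.
\]
Then $M\succeq(\lambda_n/2)I$ with probability at least $1-8(k+1)d/\lambda_n$.
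\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:signal}]
The argument is given in Appendix~\ref{app:signal}.
\end{proof}

To state the sample sizes, define
\begin{gather*}
\zeta_*=\min\Big\{1,\ (K\eta^2)^{-\frac1{2k+2}},\ (K\sigma\eta^2)^{-\frac1{2k+1}}\Big\},\\
N_{\rm aff}=\frac{kK\zeta_*}{\sigma},\qquad
N_{\rm sm}=\frac{\sqrt{K_\sigma}}{\sigma\eta}+\Big(\frac{K_\sigma}{\sigma\eta}\Big)^{2/3},\qquad
N_{\rm known}=\frac{\sqrt m}{\sigma\eta}.
\end{gather*}

\begin{thm}[Reward Estimation]\label{thm:reward}
Let $\eta\in(0,1]$, and let $N$ be $N_{\rm aff}$, $N_{\rm sm}$ or $N_{\rm known}$ in cases \textup{(i)}, \textup{(ii)} and \textup{(iii)} respectively. If $n\ge Cd\big(1/(\sigma\eta^2)+N\big)$, then $\|\wh w-w\|\le\eta$ with probability at least $0.9$.
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:reward}]
The three cases are treated in Appendix~\ref{app:reward}.
\end{proof}

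Theorem~\ref{thm:reward} does not involve the transitions, so it holds for every $\gamma$.

\section{Confounded Markov Decision Processes}\label{sec:mdp}

We now allow any $\gamma\in[0,1)$. We first complete the estimator and then state the matching upper and lower bounds.

\subsection{An Estimator of the Value Function}

The transitions in this model are not confounded, so they need no instrument. Set
\begin{equation}\label{eq:Vhat}
\wh A=\Big(\sum_i\phi_i\phi_i^\top\Big)^{-1}\sum_i\phi_i\phi_{\pi^e}(s_i')^\top,\qquad
\wh V(s)=\phi_{\pi^e}(s)^\top(I-\gamma\wh A)^{-1}\wh w .
\end{equation}

\begin{prop}[From Rewards to Values]\label{prop:value}
Let $\eta\in(0,1]$ and $n\ge CdH^2/(\sigma\eta^2)$. With probability at least $0.9$,
\[
\max_s|\wh V(s)-V(s)|\le 2H\|\wh w-w\|+\eta H/2 .
\]
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:value}]
The argument is given in Appendix~\ref{app:value}.
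\end{proof}

In the rest of this section, $d\ge2$, $0<\eta\le1/8$, and $0<\sigma\le\sigma_0$. Here $\sigma_0=1/144$ in the affine model, and $\sigma_0>0$ depends only on $(\beta,D,L)$ in the smooth model. All lower bounds use two features, two states and at most four actions.

\subsection{Minimax Analysis: Affine First Stages}

\begin{thm}[Sample Complexity: Affine Model]\label{thm:aff}
Under Assumption~\ref{as:aff}, there are absolute constants $c,C$ such that
\[
c\Big(\frac{H^2}{\sigma\eta^2}+N_{\rm aff}\Big)\le n^*\le Cd\Big(\frac{H^2}{\sigma\eta^2}+N_{\rm aff}\Big).
\]
The estimator \eqref{eq:Vhat} attains the upper bound without knowledge of $\sigma$ or $\eta$.
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:aff}]
Appendix~\ref{app:value} gives the upper bound. Appendices~\ref{app:par}--\ref{app:aff} give the lower bound.
\end{proof}

Substituting into $N_{\rm aff}$ gives three regimes.

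\begin{cor}[Hierarchy of Exponents]
Fix $d$, $\gamma$ and $\eta$.
\begin{enumerate}
\item If $D$ is fixed and $\sigma\le K^{-1/(2D+4)}$, then $n^*\sigma\asymp K^{(2D+3)/(2D+4)}$.
\item If $D$ and $\sigma$ are fixed, then $n^*\asymp K^{(2D+2)/(2D+3)}$.
\item If $D\ge\log K$, then $n^*\sigma\asymp DK$.
\end{enumerate}
\end{cor}

The exponents have an informal explanation for fixed $D$. Place the signal in rare groups, each of probability about $\sigma/K$. An affine function interpolates any $k$ points in general position, so a group becomes informative only when it is seen $k+1$ times. About $K(n\sigma/K)^{k+1}$ groups are seen that often. Now add about $\min\{K,n\}$ groups that carry no signal and are each seen a constant number of times. They cannot be screened out, and they contribute noise of order $\sqrt{\min\{K,n\}}$. Setting the ratio of noise to signal equal to $\eta$ gives the last two entries of $\zeta_*$.

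\begin{rem}[The hard instances]
The instances behind $N_{\rm aff}$ have very ill-conditioned designs within groups, which coverage permits. However, in each group but the last, an affine change of coordinates makes $y$ uniform on $[0,1]^D$ and the first-stage slopes at most one. The last group is a single atom. Hence the bound $cN_{\rm aff}$ also holds on these well-conditioned instances for every estimator that is invariant under such changes. This includes two-stage least squares, limited information maximum likelihood, and jackknife IV.
\end{rem}

\subsection{Minimax Analysis: Smooth First Stages}

\begin{thm}[Sample Complexity: Smooth Model]\label{thm:sm}
Under Assumption~\ref{as:sm}, there are constants $c,C$ depending only on $(\beta,D,L)$ such that
\[
c\Big(\frac{H^2}{\sigma\eta^2}+N_{\rm sm}\Big)\le n^*\le Cd\Big(\frac{H^2}{\sigma\eta^2}+N_{\rm sm}\Big).
\]
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:sm}]
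Appendix~\ref{app:value} gives the upper bound. Appendices~\ref{app:par}, \ref{app:cells} and~\ref{app:sm} give the lower bound.
\end{proof}

For fixed $d$, $\gamma$ and $\eta$, the smallest coverage at which $n$ samples suffice is thus of order
\[
\max\big\{n^{-4\beta/(4\beta+D)},\ n^{-3\beta/(2\beta+D)}\big\}.
\]
The second expression dominates when $\beta<D/4$. Smoothness bounds the coefficients of the first stage at every scale, and this makes pairs of nearby observations informative. In the affine model, coverage and boundedness constrain only the values of the first stage on the support of $p$.

The final result is a benchmark. It is the counterpart in this setting of the known square-root threshold.

\begin{prop}[Known Instrument Distribution]\label{prop:known}
In either model,
\[
c\Big(\frac{H^2}{\sigma\eta^2}+\frac{\sqrt m}{\sigma\eta}\Big)\le n^*_{\rm known}\le Cd\Big(\frac{H^2}{\sigma\eta^2}+\frac{\sqrt m}{\sigma\eta}\Big),
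\]
where $m=kK$ in the affine model and $m\asymp K_\sigma$ in the smooth model.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:known}]
This is proved together with Theorem~\ref{thm:sm}.
\end{proof}

The new exponents are therefore entirely the cost of not knowing $p$.

\section{Conclusions}

Two-stage estimation for confounded linear MDPs extends to continuous instruments, and we have identified how many samples any such extension needs in two models. Under coverage alone, the square-root threshold for many weak instruments is replaced by a hierarchy of exponents for affine first stages, and by one new regime for smooth first stages. Two questions remain. Our upper and lower bounds differ by a factor of $d$. We also have not determined the sample complexity of unrestricted estimators in the affine model when a bound on the slopes is given.

\begin{thebibliography}{99}
\bibitem[Amortila et al.(2026)]{amortila2026} P.~Amortila, A.~Huang, A.~Krishnamurthy, and N.~Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.
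\bibitem[Angrist et al.(1999)]{angrist1999} J.~Angrist, G.~Imbens, and A.~Krueger. Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics}, 1999.
\bibitem[Batu et al.(2013)]{batu2013} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~Smith, and P.~White. Testing closeness of discrete distributions. \emph{Journal of the ACM}, 2013.
\bibitem[Boucheron et al.(2013)]{boucheron2013} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chan et al.(2014)]{chan2014} S.-O.~Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant. Optimal algorithms for testing closeness of discrete distributions. In \emph{SODA}, 2014.
\bibitem[Chao et al.(2012)]{chao2012} J.~Chao, N.~Swanson, J.~Hausman, W.~Newey, and T.~Woutersen. Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. \emph{Econometric Theory}, 2012.
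\bibitem[Diakonikolas and Kane(2016)]{diakonikolas2016} I.~Diakonikolas and D.~Kane. A new approach for testing properties of discrete distributions. In \emph{FOCS}, 2016.
\bibitem[Duan et al.(2020)]{duan2020} Y.~Duan, Z.~Jia, and M.~Wang. Minimax-optimal off-policy evaluation with linear function approximation. In \emph{ICML}, 2020.
\bibitem[Guerre and Lavergne(2002)]{guerre2002} E.~Guerre and P.~Lavergne. Optimal minimax rates for nonparametric specification testing in regression models. \emph{Econometric Theory}, 2002.
\bibitem[Han et al.(2026)]{han2026} S.~Han, S.~Lane, and S.~Sokullu. Weak identification in nonparametric instrumental variables models. arXiv:2612.39251, 2026.
\bibitem[Hansen and Kozbur(2014)]{hansen2014} C.~Hansen and D.~Kozbur. Instrumental variables estimation with many weak instruments using regularized JIVE. \emph{Journal of Econometrics}, 2014.
\bibitem[Hoeffding(1948)]{hoeffding1948} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 1948.
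\bibitem[Ingster and Sapatinas(2009)]{ingster2009} Y.~Ingster and T.~Sapatinas. Minimax goodness-of-fit testing in multivariate nonparametric regression. \emph{Mathematical Methods of Statistics}, 2009.
\bibitem[Liao et al.(2021)]{liao2021} L.~Liao, Z.~Fu, Z.~Yang, Y.~Wang, M.~Kolar, and Z.~Wang. Instrumental variable value iteration for causal offline reinforcement learning. arXiv preprint, 2021.
\bibitem[Lu et al.(2022)]{lu2022} M.~Lu, W.~Yang, L.~Zhang, and Z.~Zhang. Statistical estimation of confounded linear MDPs: An instrumental variable approach. arXiv preprint, September 2022.
\bibitem[Mikusheva and Sun(2022)]{mikusheva2022} A.~Mikusheva and L.~Sun. Inference with many weak instruments. \emph{Review of Economic Studies}, 2022.
\bibitem[Newey(1990)]{newey1990} W.~Newey. Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica}, 1990.
\bibitem[Robins and Ritov(1997)]{robins1997} J.~Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 1997.
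\bibitem[Tropp(2012)]{tropp2012} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem[Verzelen and Gassiat(2018)]{verzelen2018} N.~Verzelen and E.~Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 2018.
\bibitem[Xu et al.(2023)]{xu2023} Y.~Xu, J.~Zhu, C.~Shi, S.~Luo, and R.~Song. An instrumental variable approach to confounded off-policy evaluation. In \emph{ICML}, 2023.
\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section~\ref{sec:bandit}: Confounded Bandits}

\subsection{Proof of Proposition~\ref{prop:signal}}\label{app:signal}

Write $Q=I-\Pi$ and $\bar M=\E M$. The projection $\Pi$ is block diagonal across groups, and each block has trace at most $k$.

\medskip\noindent
\textbf{Bound on the mean.} Fix a unit vector $v$. Given the instruments, mark each observation $i$ independently with probability $(v^\top\mu_i)^2\le1$. Let $T_g$ be the set of marked observations in group $g$. Then $|T_g|\sim\Bin(n,q_g)$ with $\sum_gq_g=v^\top\Sigma v\ge\sigma$. Since $Q_{ii}\ge0$ and $\sum_{i\in T_g}\Pi_{ii}\le k$,
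\[
v^\top\bar Mv=\E\sum_g\sum_{i\in T_g}Q_{ii}\ge\sum_gh(q_g),\qquad h(q):=\E(\Bin(n,q)-k)_+ .
\]
The derivative $h'(q)=n\Prob(\Bin(n-1,q)\ge k)$ is nonnegative and nondecreasing. Jensen's inequality therefore gives $v^\top\bar Mv\ge Kh(\sigma/K)$.

Put $q=\sigma/K\le1/2$ and $t=nq$. If $t\ge2k$, then $h(q)\ge t-k\ge t/2$. If $t<2k$, we use $1-q\ge e^{-2q}$ and $k+1\le\min\{2k,2^k\}$ to get
\[
h(q)\ge\binom n{k+1}q^{k+1}(1-q)^n\ge\Big(\frac t{k+1}\Big)^{k+1}e^{-4k}\ge t\Big(\frac t{4e^4k}\Big)^k .
\]
As $4e^4<220$, both cases give $\bar M\succeq\lambda_nI$.

\medskip\noindent
\textbf{Bound on the fluctuation.} Let $M^{(i)}$ be the matrix \eqref{eq:M} recomputed without observation $i$. The matrix $Q$ projects onto $\{x:\sum_jx_j\psi(z_j)=0\}$. Deleting observation $i$ restricts this space to $x_i=0$, that is, to the orthogonal complement of $Qe_i$ within it. Hence, with $0/0=0$,
\[
\Delta_i:=M-M^{(i)}=\sum_j\frac{Q_{ij}^2}{Q_{ii}}\mu_j\mu_j^\top\succeq0 .
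\]
Since $\sum_jQ_{ij}^2=Q_{ii}$, we have $\Tr\Delta_i\le1$.

Next fix $j$ and consider $\sum_iQ_{ij}^2/Q_{ii}$. The indices with $Q_{ii}\ge1/2$ contribute at most $2Q_{jj}$ in total. At most $2k$ indices in the group of $j$ have $Q_{ii}<1/2$. Each contributes at most $Q_{jj}$, because $Q_{ij}^2\le Q_{ii}Q_{jj}$. Other groups contribute zero. Thus $\sum_i\Delta_i\preceq(2k+2)M$.

Apply the Efron--Stein inequality (Lemma~\ref{lem:std}) to each entry. The Frobenius norm of a positive semidefinite matrix is at most its trace, so
\[
\E\|\bar M^{-1/2}M\bar M^{-1/2}-I\|_F^2
\le\sum_i\E\big[\Tr(\bar M^{-1}\Delta_i)\big]^2
\le\frac1{\lambda_n}\E\Tr\Big(\bar M^{-1}\sum_i\Delta_i\Big)
\le\frac{(2k+2)d}{\lambda_n}.
\]
By Markov's inequality, $M\succeq\bar M/2$ except with probability $8(k+1)d/\lambda_n$. \qed

\subsection{Proof of Theorem~\ref{thm:reward}}\label{app:reward}

In all three cases, $\wh w-w=\wh M^{-1}\xi$ whenever $\wh M$ is invertible, where
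\[
\wh M=\sum_{i\ne j}W_{ij}\phi_i\phi_j^\top,\qquad \xi=\sum_{i\ne j}W_{ij}\phi_i\epsilon_j .
\]
We verify the hypotheses of Lemma~\ref{lem:pert}.

\medskip\noindent
\textbf{Case (i): moments.} Condition on the instruments, and suppose that $M\succeq\lambda I$ with $\lambda=\lambda_n/2$. Let $u_i=\phi_i-\mu_i$. The pairs $(u_i,\epsilon_i)$ are conditionally independent and centered, with $\E\|u_i\|^2\le1$ and $|\epsilon_i|\le1$. Each coordinate of $\mu$ is linear in $\psi$, so $\sum_{i\ne j}\Pi_{ij}\mu_i=Q_{jj}\mu_j$ for each $j$. Therefore
\begin{align*}
\wh M-M&=\sum_jQ_{jj}(\mu_ju_j^\top+u_j\mu_j^\top)+\sum_{i\ne j}\Pi_{ij}u_iu_j^\top,\\
\xi&=\sum_jQ_{jj}\mu_j\epsilon_j+\sum_{i\ne j}\Pi_{ij}u_i\epsilon_j .
\end{align*}
Terms with different index sets $\{j\}$ or $\{i,j\}$ are orthogonal in $L^2$. Moreover,
\[
\sum_jQ_{jj}^2\mu_j^\top M^{-1}\mu_j\le d,\qquad \sum_{i\ne j}\Pi_{ij}^2\le\Tr\Pi\le m_n:=\min\{kK,n\}.
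\]
It follows that Lemma~\ref{lem:pert} applies with $\Delta=4d/\lambda+2m_n/\lambda^2$. Together with Proposition~\ref{prop:signal}, this bounds the failure probability by an absolute constant times
\begin{equation}\label{eq:fail}
\frac{kd}{\lambda_n}+\frac{d}{\eta^2\lambda_n}+\frac{m_n}{\eta^2\lambda_n^2}.
\end{equation}

\medskip\noindent
\textbf{Case (i): sample size.} Let $n\ge C_0d(1/(\sigma\eta^2)+N_{\rm aff})$ with $C_0\ge440$. Since $K\zeta_*\ge1$, we have $n\sigma\ge C_0d\max\{k,\eta^{-2}\}$, and in particular $n>k$.

If $n\sigma\ge220kK$, then $\lambda_n=n\sigma/2\ge m_n$, and \eqref{eq:fail} is at most $6/C_0$.

Otherwise write $n\sigma=220kKT\zeta_*$. Then $T\ge C_0d/220\ge2$, $T\zeta_*<1$, and $\lambda_n=110kK(T\zeta_*)^{k+1}$. In particular $\zeta_*<1$, which leaves two possibilities.
\begin{itemize}
\item If $K\eta^2\zeta_*^{2k+2}=1$, then $\eta^2\lambda_n^2\ge T^{2k+1}kK$.
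\item If $K\sigma\eta^2\zeta_*^{2k+1}=1$, then $\eta^2\lambda_n^2=55kT^{2k+1}n$.
\end{itemize}
In both, the third term of \eqref{eq:fail} is at most $T^{-2k-1}$. Also $\lambda_n\le n\sigma/2\le110m_n$, so each of the first two terms is at most
\[
\frac{110kdm_n}{\eta^2\lambda_n^2}\le110kdT^{-2k-1}\le\frac{110d}T .
\]
Thus \eqref{eq:fail} is $\mathcal O(1/C_0)$, which proves case (i) for large $C_0$.

\medskip\noindent
\textbf{Cases (ii) and (iii): moments.} Here $W_{ij}=\psi(z_i)^\top\Omega\psi(z_j)$, where $\Omega\succeq0$ is independent of the $n$ observations in \eqref{eq:what}. Condition on $\Omega$, and divide $\wh M$ and $\xi$ by $n(n-1)$. Put
\[
G=\E[\psi\psi^\top],\qquad\Gamma=\E[\psi\mu^\top],\qquad S=\Omega^{1/2}G\Omega^{1/2}.
\]
Then $\wh M$ and $\xi$ are U-statistics with means $M:=\Gamma^\top\Omega\Gamma$ and $0$.

Suppose $M\succeq\lambda I$. The expectation of $W_{12}\phi_1$ given the second observation is $\Gamma^\top\Omega\psi(z_2)$, and symmetrically. The expectation of $W_{12}\epsilon_2$ given the first observation is zero. Furthermore,
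\[
\E\|M^{-1/2}\Gamma^\top\Omega\psi\|^2=\Tr(M^{-1}\Gamma^\top\Omega^{1/2}S\Omega^{1/2}\Gamma)\le d\|S\|,\qquad \E W_{12}^2=\|S\|_F^2,
\]
and $\|M^{-1/2}\phi_i\|^2\le1/\lambda$. By the U-statistic bound in Lemma~\ref{lem:std}, Lemma~\ref{lem:pert} applies with
\begin{equation}\label{eq:Delta}
\Delta=\frac{4d\|S\|}{n\lambda}+\frac{4\|S\|_F^2}{n^2\lambda^2}.
\end{equation}

\medskip\noindent
\textbf{Case (iii).} Now $S$ is a projection of rank at most $m$. For a unit vector $v$, the number $v^\top Mv$ is the squared norm of the $L^2(p)$ projection of $v^\top\mu$ onto the span of the coordinates of $\psi$. It is at least $\sigma$ in the affine model, and at least $3\sigma/4$ in the smooth model by Lemma~\ref{lem:feat}. Hence $\Delta\le C(d/(n\sigma)+m/(n\sigma)^2)$, which proves the claim.

\medskip\noindent
\textbf{Case (ii): a good event.} With probability at least $0.97$, the additional instruments satisfy
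\begin{equation}\label{eq:good}
\wh\Sigma\preceq\tfrac32\Sigma,\qquad \|\wh G-G\|_F\le\frac{10}{\sqrt n},\qquad G\preceq2\wh G+\frac{16\iota}nI,
\end{equation}
where $\wh\Sigma$ is their average of $\mu\mu^\top$. The first statement is Lemma~\ref{lem:cov}. The second follows from $\E\|\wh G-G\|_F^2\le1/n$.

For the third, put $x=16\iota/n$. If $x>1$, it holds because $G\preceq I$. Otherwise apply the matrix Chernoff bound (Lemma~\ref{lem:std}) to the $n$ independent copies of
\[
n^{-1}(G+xI)^{-1/2}(\psi\psi^\top+xI)(G+xI)^{-1/2}.
\]
Their norms are at most $2/(nx)$, so the failure probability is at most $me^{-\iota}=0.01$.

\medskip\noindent
\textbf{Case (ii): the signal.} Work on \eqref{eq:good}. For a unit vector $v$, let $f=v^\top\mu$ and $q=\int f^2dp\ge\sigma$, and take $\theta$ from Lemma~\ref{lem:feat}. Then
\[
\theta^\top\Gamma v=\int f\,\theta^\top\psi\,dp\ge q-\tfrac12\sqrt{q\sigma}\ge q/2,\qquad
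\theta^\top\wh G\theta\le2v^\top\wh\Sigma v+\sigma/2\le4q .
\]
By \eqref{eq:tau}, and since $K_\sigma^{1/3}\iota\le C\sqrt{K_\sigma}\le Cn\sigma$,
\[
\tau\|\theta\|^2\le C\Big(\frac{K_\sigma\sigma}{\sqrt{n\kappa}}+\frac{K_\sigma^{1/3}\iota}n\Big)\le C\sigma\max\{1,K_\sigma/n\}.
\]
The Cauchy--Schwarz inequality now gives
\[
v^\top Mv\ge\frac{(\theta^\top\Gamma v)^2}{\theta^\top(\wh G+\tau I)\theta}\ge\lambda:=c\sigma\min\{1,n/K_\sigma\}.
\]

\medskip\noindent
\textbf{Case (ii): the noise.} By \eqref{eq:good}, $\|S\|\le2+16\iota/(n\tau)$.

If $\tau=\iota/n$, then $n\ge\iota^2\kappa>\kappa$, so $\kappa=K_\sigma$ and $\lambda=c\sigma$. In this case $\|S\|\le18$ and $\|S\|_F^2\le18^2m\le C\kappa$.

Otherwise $\tau=(n\kappa)^{-1/2}\ge1/n$ and $n\le\iota^2\kappa$. The matrix $\Omega^{1/2}\wh G\Omega^{1/2}$ has norm at most one and rank at most $\min\{m,n\}$. Thus
\[
\|S\|_F\le\sqrt{\min\{m,n\}}+\|\wh G-G\|_F/\tau\le C\sqrt\kappa .
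\]
Also $\|S\|\le18\iota$. Since $\iota\le C\log(e/\sigma)$, we get $\|S\|n\lambda\le C\iota^3\sigma\kappa\le C\kappa$.

In both cases, \eqref{eq:Delta} satisfies
\[
\Delta\le Cd\Big(\frac1{n\sigma}+\frac{\kappa}{n^2\lambda^2}\Big)\le Cd\Big(\frac1{n\sigma}+\frac{K_\sigma}{n^2\sigma^2}+\frac{K_\sigma^2}{n^3\sigma^2}\Big).
\]
The assumed sample size makes $8\Delta/\eta^2\le0.07$, which proves case (ii). \qed

\section{Proofs for Section~\ref{sec:mdp}: Confounded Markov Decision Processes}

\subsection{Proof of Proposition~\ref{prop:value} and the Upper Bounds}\label{app:value}

Let $A=\sum_s\nu(s)\phi_{\pi^e}(s)^\top$. The row vector $\phi(s,a)^\top A^t$ is the expected feature $t$ steps after $(s,a)$ under $\pi^e$, so its norm is at most one. By coverage the features span $\R^d$, and hence the powers of $A$ are bounded. Therefore $F=\sum_{t\ge0}\gamma^tA^t=(I-\gamma A)^{-1}$ exists, and
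\[
V(s)=\phi_{\pi^e}(s)^\top Fw,\qquad\|F^\top\phi_{\pi^e}(s)\|\le H.
\]
Let $\wh\Lambda=n^{-1}\sum_i\phi_i\phi_i^\top$. Since $\E\wh\Lambda\succeq\Sigma$, Lemma~\ref{lem:cov} gives $\wh\Lambda\succeq(\sigma/2)I$ with probability at least $0.95$. On this event,
\[
E:=(\wh A-A)F=\frac1n\sum_i\wh\Lambda^{-1}\phi_i\,\big(\phi_{\pi^e}(s_i')^\top F-\phi_i^\top AF\big).
\]
Given the state--action pairs, the row vectors in parentheses are independent and centered, with second moments at most $H^2$. The conditional mean of $\|E\|_F^2$ is thus at most $H^2\Tr(\wh\Lambda^{-1})/n\le2dH^2/(n\sigma)$. Hence $\|E\|\le\eta/4$ with probability at least $0.9$ overall. Finally, $I-\gamma\wh A=(I-\gamma E)(I-\gamma A)$, so
\[
\wh V(s)-V(s)=\phi_{\pi^e}(s)^\top F(I-\gamma E)^{-1}(\wh w-w+\gamma Ew).
\]
This proves the proposition. Combining it with Theorem~\ref{thm:reward} at accuracy $\eta/4$ proves the upper bounds in Theorems~\ref{thm:aff} and~\ref{thm:sm} and Proposition~\ref{prop:known}. \qed

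\subsection{The Parametric Term of the Lower Bounds}\label{app:par}

\begin{lem}\label{lem:par}
In both models, $n^*\ge n^*_{\rm known}\ge H^2/(1024\sigma\eta^2)$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:par}]
Let $b=\sqrt{2\sigma}$, $\mathcal S=\{\pm1\}$ and $\mathcal A=\{-b,b,1\}$. For $\vartheta\in[0,1]$, set
\[
\phi(s,a)=(1,sa)/\sqrt2,\qquad\nu(s')=(1,\vartheta s')/\sqrt2,\qquad w=(0,\vartheta)/\sqrt2 .
\]
Then $\sum_s\nu(s)\phi(s,a)^\top=\diag(1,\vartheta a)$, so Assumption~\ref{as:lin} holds. Let the recorded reward be $\pm1/2$ with mean $R(s,a)=\vartheta sa/2$.

The continuous instrument $y$ is uniform on $\{0,e_1\}$, within a single group in the affine model. The logged state is $1$ and the logged action is $b(2y_1-1)$. The first stage is affine, lies in the H\"older ball for small $\sigma$, and has $\Sigma=\diag(1/2,\sigma)$.

The target policy plays $a=1$ from $s_0=1$, so $V(1)=\vartheta/(2(1-\gamma\vartheta))$. Compare $\vartheta=1$ with $\vartheta=1-8\eta/H$. The values differ by $4\eta H/(1+8\gamma\eta)>2\eta H$. A successful estimator thus requires total variation at least $1/2$ between the two samples. By Pinsker's inequality, it requires Kullback--Leibler divergence at least $1/2$.

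Only $s_i'$ and $2r_i$ depend on $\vartheta$. They are conditionally independent signs with mean $\pm b\vartheta$. Each has divergence at most $(8b\eta/H)^2/(1-b^2)\le256\sigma\eta^2/H^2$. Hence $512n\sigma\eta^2/H^2\ge1/2$.
\end{proof}

\subsection{A Family of Hard Instances}\label{app:cells}

\noindent
\textbf{The MDP.} Let $\mathcal S=\{\pm1\}$, and let the actions be pairs $a=(u,v)\in\{\pm1\}^2$. For $\omega\in\{0,5\eta\}$, set
\[
\phi(s,a)=(1,su)/\sqrt2,\qquad\nu(s')=(1,s')/\sqrt2,\qquad w=(0,\omega)/\sqrt2,\qquad\epsilon=s(v-\omega u)/2 .
\]
Then $s'=su$, $r=sv/2$, $|\epsilon|\le1$, and $\sum_s\nu(s)\phi(s,a)^\top=\diag(1,u)$. The target policy plays $(1,1)$ from $s_0=1$, so $V(1)=\omega H/2$. The two values differ by more than $2\eta H$.

Let $f$ satisfy $|f|\le1/2$ $p$-almost everywhere and $\int f\,dp=0$. Log the state $1$, and draw the action with probabilities
\begin{equation}\label{eq:rho}
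\rho(u,v\mid z)=\tfrac14\big(1+f(z)(u+\omega v)\big).
\end{equation}
Then $\E[u\mid z]=f(z)$ and $\E[v\mid z]=\omega f(z)$, so $\E[\epsilon\mid z]=0$. Also $\mu=(1,f)/\sqrt2$ and $\Sigma=\frac12\diag(1,\int f^2dp)$. Assumptions~\ref{as:lin} and~\ref{as:iv} therefore hold whenever $\int f^2dp\ge2\sigma$. Each observation is a fixed function of $(z,u,v)$.

\medskip\noindent
\textbf{Patterns.} A \emph{pattern} on a subset of $\mathcal Z$, called a cell, is a random pair $(p_\circ,f_\circ)$ consisting of a probability measure and a function on the cell. We require $|f_\circ|\le1/2$ $p_\circ$-almost everywhere, $\int f_\circ\,dp_\circ=0$, and $\int f_\circ^2dp_\circ=b$ for a constant $b$.

Draw a pattern, then $N$ independent locations from $p_\circ$, and then actions from \eqref{eq:rho} with $f=f_\circ$. Let $\mathbb A_{\omega,N}$ be the joint law of the locations and actions. Let $\mathbb Q_N$ be the corresponding law with independent uniform actions. The pattern is \emph{$(j,\delta)$-blind} if $\TV(\mathbb A_{\omega,N},\mathbb Q_N)\le\delta$ for all $N\le j$ and both values of $\omega$.

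Expanding the product of the probabilities \eqref{eq:rho} gives
\[
\frac{d\mathbb A_{\omega,N}}{d\mathbb Q_N}=\sum_{I\subseteq[N]}c_I\prod_{i\in I}(u_i+\omega v_i),\qquad
c_I=\E\Big[\prod_{i\in I}f_\circ(z_i)\,\Big|\,z_1,\dots,z_N\Big].
\]
Under uniform actions, the functions $\prod_{i\in I}(u_i+\omega v_i)-\prod_{i\in I}u_i$ are orthogonal for different $I$. Their squared norms are $(1+\omega^2)^{|I|}-1\le2^{|I|}\omega^2$. Therefore
\begin{equation}\label{eq:chi}
\chi_N:=\int\Big(\frac{d\mathbb A_{5\eta,N}}{d\mathbb Q_N}-\frac{d\mathbb A_{0,N}}{d\mathbb Q_N}\Big)^2d\mathbb Q_N
\le25\eta^2\sum_{I\ne\emptyset}2^{|I|}\,\E c_I^2 .
\end{equation}

\begin{lem}[Hiding the Informative Cells]\label{lem:cells}
Let $\mathcal Z$ contain $J$ disjoint cells, each carrying a copy of one $(j,\delta)$-blind pattern, and a point $z_*$ outside them. Suppose that $(1,f)/\sqrt2$ extends to a first stage allowed by the model whenever $f(z_*)=0$ and, on each cell, $f$ is either zero or a realization of $f_\circ$. Let $q,q'>0$ and $\alpha\in(0,1/100]$, and put $t=8nq$ and $t'=8nq'$. Assume
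\[
\frac{12\sigma}b\le Jq\le1,\qquad J\alpha q'\le\frac1{100},\qquad J\delta\le\frac1{20},
\]
and
\[
\Xi:=\frac J\alpha\,e^{t'-2t}\sum_{N>j}\frac{(t^2/t')^N}{N!}\chi_N\le\frac1{10}.
\]
Then no estimator succeeds with $n$ samples. If $q=q'$ and $p_\circ$ is deterministic, this remains true when $p$ is known.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:cells}]
\textbf{The prior.} Independently for each cell, draw a pattern and declare the cell \emph{silent} with probability $\alpha$. A silent cell gets the measure $q'p_\circ$ and $f=0$. Any other cell gets $qp_\circ$ and $f=f_\circ$. Put mass one at $z_*$, and normalize the total measure to obtain $p$. In the last case of the lemma, $p$ is deterministic.

By Markov's inequality, with probability at least $0.97$, at most half of the cells are silent and their unnormalized mass is at most one. On this event the total mass is at most three, so $\int f^2dp\ge Jqb/6\ge2\sigma$. The instance then belongs to the model.

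\medskip\noindent
\textbf{Reduction to testing.} Draw a Poisson number of observations, with mean $8n$ times the total unnormalized mass. The mean is at least $8n$, so fewer than $n$ observations arrive with probability at most $(8e^{-7})^n<0.01$. A successful estimator applied to the first $n$ observations would identify $\omega$ with error probability at most $0.25+0.03+0.01$ under each hypothesis. The two laws of the Poisson sample would then be at total variation distance at least $0.42$.

\medskip\noindent
\textbf{Bound on the distance.} Split the sample into one list per cell and one for $z_*$. A uniformly random interleaving recovers the law of the sample, so it suffices to compare the lists. They are independent, and the law of the list at $z_*$ does not depend on $\omega$. On lists of length $N$, the law for one cell is
\[
\alpha\Poi_{t'}(N)\,\mathbb Q_N+(1-\alpha)\Poi_t(N)\,\mathbb A_{\omega,N},
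\]
where $\Poi_t(N)=e^{-t}t^N/N!$. Replace $\mathbb A_{\omega,N}$ by $\mathbb Q_N$ for $N\le j$. This moves each product law by at most $J\delta$ in total variation.

In the $\chi^2$ divergence between the modified laws of one cell, bound the denominator below by its silent part. The divergence is then at most
\[
\sum_{N>j}\frac{\Poi_t(N)^2}{\alpha\Poi_{t'}(N)}\chi_N=\frac\Xi J .
\]
The Kullback--Leibler divergence between the modified products is thus at most $\Xi$. By Pinsker's inequality, the original laws are within $\sqrt{\Xi/2}+2J\delta<0.33$, a contradiction.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:aff}}\label{app:aff}

\begin{lem}[A Blind Affine Pattern]\label{lem:blind}
For every $\delta>0$, there is a $(D+1,\delta)$-blind pattern on $[0,1]^D$ with $f_\circ$ affine and $b=1/12$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Let $B,T>0$. Draw $\theta$ uniformly from $[-B,B]^D$. Independently draw a scalar $\varsigma$ with a uniform random sign and with $\log|\varsigma|$ uniform on $[0,T]$. Given $(\theta,\varsigma)$, let $p_\circ$ be the law of $(x,h)$, where
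\[
h=\theta^\top(1,x)+\varsigma U,
\]
and $x$ and $U$ are independent and uniform on $[0,1]^{D-1}$ and $[-1,1]$. Set
\[
f_\circ(x,h)=\frac{h-\theta^\top(1,x)}{2\varsigma}=\frac U2 .
\]
This function is affine, with mean zero and second moment $1/12$. Since $|h|\le DB+e^T$, a deterministic affine rescaling of $h$ places the pattern in $[0,1]^D$.

Consider $k=D+1$ draws, and collect them in vectors $\mathbf h,\mathbf U\in\R^k$ and the $k\times D$ matrix $X$ with rows $(1,x_i)$. Almost surely $X$ has rank $D$. Let $\mathbf n=\mathbf n(X)$ be a unit vector orthogonal to its columns. Almost surely $\mathbf n^\top\mathbf U\ne0$, and
\[
\mathbf h=X(\theta+\varsigma X^+\mathbf U)+\varsigma(\mathbf n^\top\mathbf U)\,\mathbf n .
\]
We compare this with $\mathbf h^0=X\theta+\varsigma\mathbf n$, conditionally on $(X,\mathbf U)$.

Given $\varsigma$, removing the shift of $\theta$ changes its law by at most $e^T\|X^+\mathbf U\|_1/(2B)$ in total variation. After this removal, the two coefficients are independent. Replacing $\varsigma(\mathbf n^\top\mathbf U)$ by $\varsigma$ keeps the sign uniform and shifts the uniform logarithm, at a cost of at most $|\log|\mathbf n^\top\mathbf U||/T$. The laws of $(X,\mathbf U,\mathbf h)$ and $(X,\mathbf U,\mathbf h^0)$ are therefore within
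\[
\E\min\Big\{1,\frac{|\log|\mathbf n^\top\mathbf U||}T\Big\}+\E\min\Big\{1,\frac{e^T\|X^+\mathbf U\|_1}{2B}\Big\}.
\]
By dominated convergence, this is at most $\delta/2$ if we first take $T$ large and then $B$ large.

The vector $\mathbf U$ is independent of $(X,\mathbf h^0)$, and its coordinates are independent and centered. Actions generated from \eqref{eq:rho} with the values $U_i/2$ are thus uniform and independent of $(X,\mathbf h^0)$. Both $\mathbb A_{\omega,k}$ and $\mathbb Q_k$ are within $\delta/2$ of the law of $(X,\mathbf h^0)$ with independent uniform actions. This proves the claim for $N=k$. Smaller $N$ follow by taking marginals.
\end{proof}

Apply Lemma~\ref{lem:cells} with the first $J=K-1$ groups as cells and with $z_*$ in the last group. Use the pattern of Lemma~\ref{lem:blind} with $j=k$ and $\delta=1/(20J)$, and set
\[
q=\frac{144\sigma}J,\qquad q'=\frac k{8n},\qquad \alpha=\frac1{100}\min\Big\{1,\frac{8n}{kJ}\Big\}.
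\]
All conditions except the one on $\Xi$ are immediate. Put $\zeta=n\sigma/(kK)$. Since $J\ge K/2$,
\[
t'=k,\qquad 4t/k\le10^4\zeta,\qquad 1/\alpha\le100(1+\sigma/\zeta).
\]
As $|c_I|\le2^{-|I|}$, \eqref{eq:chi} gives $\chi_N\le25\eta^22^N$. For $N>k$ we have $N!\ge(k/e)^N$ and $e^k\le e^N$. Since $2e^2<16$, it follows that for $10^4\zeta\le1/2$,
\[
\Xi\le\frac{25J\eta^2}\alpha\sum_{N>k}\Big(\frac{4t}k\Big)^{2N}\le5000K\eta^2\Big(1+\frac\sigma\zeta\Big)(10^4\zeta)^{2k+2}.
\]
Now let $\zeta\le c\zeta_*$. By definition, $\zeta_*\le1$, $K\eta^2\zeta_*^{2k+2}\le1$ and $K\sigma\eta^2\zeta_*^{2k+1}\le1$. Hence
\[
\Xi\le5000\big[(10^4c)^{2k+2}+10^4(10^4c)^{2k+1}\big]\le1/10
\]
for a small absolute constant $c$. No estimator succeeds with $n\le cN_{\rm aff}$. Together with Lemma~\ref{lem:par}, this proves the lower bound. \qed

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:sm} and Proposition~\ref{prop:known}}\label{app:sm}

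We use patterns in which $p_\circ$ is deterministic and gives mass $1/2$ to each of two sets. The function $f_\circ$ equals $\sqrt{12\sigma}$ on one set and $-\sqrt{12\sigma}$ on the other, and is then multiplied by a uniform random sign. Such a pattern has $b=12\sigma$ and is $(1,0)$-blind. Moreover $c_I=0$ for odd $|I|$, and $c_I^2=(12\sigma)^{|I|}$ for even $|I|$.

\medskip\noindent
\textbf{Cells in the smooth model.} Fix a $C^\infty$ function with compact support in $(0,1)^D$ that equals $1$ on one subcube and $-1$ on another of the same size. Divide $[0,1]^D$ into $J=J_0^D$ equal cubes, where $J_0=\lfloor c_1\sigma^{-1/(2\beta)}\rfloor$. The cells are their interiors, and $z_*=0$. In each cell, rescale the function and multiply it by $\pm\sqrt{12\sigma}$. Let $p_\circ$ be uniform on the two rescaled subcubes.

Any sum of these functions over distinct cells has H\"older norm at most $C\sqrt\sigma J_0^\beta\le Cc_1^\beta$. This is at most one for small $c_1$. For $\sigma\le\sigma_0$, we have $J_0\ge1$ and $J\asymp K_\sigma$.

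\medskip\noindent
\textbf{Cells in the affine model.} In each of the first $K-1$ groups, form $\lfloor k/2\rfloor$ disjoint pairs from the points $0,e_1,\dots,e_D$. Each pair is a cell, and $z_*$ lies in the last group. Every function on these $k$ points has an affine extension, and $J\ge kK/6$.

\medskip\noindent
\textbf{Bound on $\Xi$.} Take $q=1/J$, so that $t=8n/J$. Choose either $t'=t$ or $t'=\max\{t,1\}$, and set $\alpha=t/(100t')$. Then $J\alpha q'=1/100$. Write $h=t^2/t'\le t$, and note that $t'-2t+h=(t'-t)^2/t'\le1$. By \eqref{eq:chi} and the identity $\sum_N\binom Nl h^N/N!=e^hh^l/l!$,
\[
\Xi\le\frac{25J\eta^2}\alpha e^{t'-2t+h}\sum_{l\ge2}\frac{(24\sigma h)^l}{l!}\le CJ\eta^2\sigma^2\,\frac{t^3}{t'},
\]
provided that $24\sigma t\le1$.

Suppose first that $J\eta^2\ge1$. Then both $\sqrt J/(\sigma\eta)$ and $(J/(\sigma\eta))^{2/3}$ are at most $J/\sigma$. The proviso therefore holds whenever $n$ is at most a small constant times either quantity.
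\begin{itemize}
\item With $t'=t$, we get $\Xi\le C\eta^2\sigma^2n^2/J$. Lemma~\ref{lem:cells} gives $n^*\ge n^*_{\rm known}\ge c\sqrt J/(\sigma\eta)$.
\item With $t'=\max\{t,1\}$, we get $\Xi\le C\eta^2\sigma^2n^3/J^2$. Lemma~\ref{lem:cells} gives $n^*\ge c(J/(\sigma\eta))^{2/3}$.
\end{itemize}
If instead $J\eta^2<1$, both quantities are at most $1/(\sigma\eta^2)$. In either case, combining with Lemma~\ref{lem:par} completes both proofs. \qed

\section{Auxiliary Lemmas}

\begin{lem}[Perturbation]\label{lem:pert}
Let $M\succeq\lambda I$ be deterministic, with $\lambda>0$. Suppose that
\[
\E\|M^{-1/2}(\wh M-M)M^{-1/2}\|_F^2\le\Delta,\qquad\E\|M^{-1/2}\xi\|^2\le\lambda\Delta .
\]
For $\eta\in(0,1]$, with probability at least $1-8\Delta/\eta^2$, the matrix $\wh M$ is invertible and $\|\wh M^{-1}\xi\|\le\eta$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Let $E=M^{-1/2}(\wh M-M)M^{-1/2}$. By Markov's inequality, $\|E\|\le1/2$ and $\|M^{-1/2}\xi\|\le\eta\sqrt\lambda/2$ except with probability $4\Delta+4\Delta/\eta^2$. Now use $\wh M^{-1}\xi=M^{-1/2}(I+E)^{-1}M^{-1/2}\xi$.
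\end{proof}

\begin{lem}[Second Moments]\label{lem:cov}
Let $x_1,\dots,x_n\in\R^d$ be i.i.d., with $\|x_i\|\le1$ and $\Lambda=\E[x_ix_i^\top]\succeq\sigma I$. With probability at least $1-4d/(n\sigma)$, the average $\wh\Lambda$ of $x_ix_i^\top$ satisfies $\frac12\Lambda\preceq\wh\Lambda\preceq\frac32\Lambda$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:cov}]
We have $\E\|\Lambda^{-1/2}\wh\Lambda\Lambda^{-1/2}-I\|_F^2\le\E\|\Lambda^{-1/2}x_1\|^4/n\le d/(n\sigma)$. Apply Markov's inequality.
\end{proof}

\begin{lem}[Multiscale Features]\label{lem:feat}
There is a map $\psi:[0,1]^D\to\R^m$, depending only on $(\beta,D,L,\sigma)$, with $m\asymp K_\sigma$ and $\sup_z\|\psi(z)\|\le1$, such that for each $f\in\mathcal H(\beta,L)$ some $\theta\in\R^m$ satisfies
\[
\sup_z|f(z)-\theta^\top\psi(z)|\le\sqrt\sigma/2,\qquad\|\theta\|^2\le C\big(K_\sigma\sigma+K_\sigma^{1/3}\big).
\]
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:feat}]
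At level $j\ge0$, partition $[0,1]^D$ into $2^{jD}$ dyadic cubes $\mathcal C$ with centers $z_{\mathcal C}$, so that the partitions are nested. On each such cube, let $T_jf$ be the Taylor polynomial of $f$ of degree $\ell$ at the center. Set $T_{-1}f=0$. Taylor's theorem gives $\|f-T_jf\|_\infty\le C_12^{-j\beta}$ with $C_1\ge1$. Let $j_*$ be the least level with $C_12^{-j_*\beta}\le\sqrt\sigma/2$, so that $2^{j_*D}\asymp K_\sigma$.

The coordinates of $\psi$ are
\[
c\,2^{-(j_*-j)D/8}\,\mathbf 1\{z\in\mathcal C\}\,\big(2^j(z-z_{\mathcal C})\big)^{\mathbf l},
\]
over all levels $j\le j_*$, cubes $\mathcal C$ of level $j$, and multi-indices $|\mathbf l|\le\ell$. Their number is of order $K_\sigma$. Each point lies in one cube per level, so $\|\psi\|\le1$ for small $c$.

On a cube of level $j$, the polynomial $T_jf-T_{j-1}f$ is bounded by $C2^{-j\beta}$. By equivalence of norms on polynomials of degree at most $\ell$, its coefficients in the rescaled monomials obey a bound of the same form. Telescoping gives $T_{j_*}f=\theta^\top\psi$ with
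\[
\|\theta\|^2\le C\sum_{j=0}^{j_*}2^{(j_*-j)D/4}\,2^{j(D-2\beta)} .
\]
If $3D/4>2\beta$, the sum is of the order of its last term, which is at most $CK_\sigma\sigma$. Otherwise it is at most $(j_*+1)2^{j_*D/4}\le CK_\sigma^{1/3}$.
\end{proof}

\begin{lem}[Standard Inequalities]\label{lem:std}
Let $X_1,\dots,X_n$ be independent.
\begin{enumerate}
\item \textup{(Efron--Stein)} If $Y$ and $Y_1,\dots,Y_n$ are square-integrable functions of these variables, and $Y_i$ does not depend on $X_i$, then $\operatorname{Var}Y\le\sum_i\E(Y-Y_i)^2$.
\item \textup{(U-statistics)} If the $X_i$ are identically distributed, $n\ge2$, and $U$ is the average of a vector-valued $h(X_i,X_j)$ over $i\ne j$, then
\[
\E\|U-\E U\|^2\le\frac4n\max_{l\in\{1,2\}}\E\big\|\E[h(X_1,X_2)\mid X_l]\big\|^2+\frac4{n^2}\E\|h(X_1,X_2)\|^2 .
\]
\item \textup{(Matrix Chernoff)} If the $X_i$ are positive semidefinite $m\times m$ matrices with $\|X_i\|\le B$ and $\sum_i\E X_i=I$, then $\sum_iX_i\succeq I/2$ with probability at least $1-me^{-1/(8B)}$.
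\end{enumerate}
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:std}]
The first statement is Theorem~3.1 of \citet{boucheron2013}. The second follows by applying the variance formula of \citet{hoeffding1948} to each coordinate of the symmetrized kernel. The third follows from Theorem~1.1 of \citet{tropp2012}.
\end{proof}

\end{document}
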